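# Learnability of type-logical grammars with unbounded modalities

Claude

*Autonomous unpublished manuscript*

**Abstract**

Fulop showed that classes of $k$-valued type-logical grammars are identifiable in the limit from strings labeled by lambda terms, provided that the logic is decidable and each semantic type has finitely many syntactic counterparts. With unary modalities, the second condition has to be enforced by a cap on the number of modal operators. We remove both conditions for logics whose structural rules leave brackets in place and have at most one licensing modality. For such a logic, an algorithm learns the class of all $k$-valued grammars, although the terms do not record the modalities. A more general form of the theorem applies mode by mode. Neither restriction on the rules can be omitted. We also settle learnability without a cap for all 128 sets of the standard postulates A, P, T, 4, K, K1, K2. Exactly 58 of them give learnable classes.

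## 1 Introduction

Kanazawa [10] proved that classical categorial grammars assigning at most $k$ types to each word are learnable in Gold's sense [8]. For Lambek grammars this fails when the data are strings [2,5]. Positive results have been obtained from data that display the proof [3,4], for calculi without unary modalities.

For multimodal logics, the closest result is Fulop's [6, Theorem 4.10 and Corollary 4.11]. His data are *term-labeled strings*, which pair a sentence with an untyped meaning term. He proves learnability of the $k$-valued grammars in the range of his procedure OUTL, assuming that the logic is decidable and that the correspondence between syntactic and semantic types is *finitary*. As he observes, no logic with unary modalities is finitary unless an ad hoc bound is imposed on its types. His later work [7] concerns the range of another unification procedure, and takes term-labeled trees as data.

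We ask when the bound is needed. The paper is arranged as follows.

- Section 2 singles out the *tame* sets of unary modes, by a condition that can be read off the structural rules.
- Section 3 recasts derivations as rewritings, following Moot and Puite [16], and determines what a term reveals about a lexicon.
- Section 4.1 shows that unbounded modalities can destroy learnability, even with one type per word.
- Section 4.2 proves the main result, Theorem 4.6: tame modes need no bound. If the set of all modes is tame, there is a learning algorithm whether or not the logic is decidable.
- Section 4.3 classifies the logics built from the standard postulates.

## 2 Type-logical grammar

Fix a finite set of binary modes $i$ and a finite set $U$ of unary modes $j$. *Types* are built from countably many primitive types, including $s$, by $/_i$, $\backslash_i$, $\Diamond_j$ and $\Box_j$. The last is written $\Box^{\downarrow}_j$ in [6]. *Structures* are built from declarations $x:A$, with distinct variables, by binary operations $\circ_i$ and brackets $\langle\cdot\rangle^j$. They are never empty. We write $t_j\Gamma$ for $\langle\Gamma\rangle^j$.

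**Definition 2.1** The logical rules are the axiom $x:A\Rightarrow x:A$ for every type $A$, the following rules, and the mirror images $(\backslash L)$, $(\backslash R)$ of $(/L)$, $(/R)$.

$$\frac{\Delta\Rightarrow N:A\quad \Gamma[x:A]\Rightarrow M:C}{\Gamma[\Delta]\Rightarrow M[N/x]:C}\,(\mathrm{Cut})$$

$$\frac{\Delta\Rightarrow N:B\quad \Gamma[x:A]\Rightarrow M:C}{\Gamma[(y:A/_iB)\circ_i\Delta]\Rightarrow M[yN/x]:C}\,(/L)\qquad \frac{\Gamma\circ_i(x:B)\Rightarrow M:A}{\Gamma\Rightarrow\lambda x.M:A/_iB}\,(/R)$$

$$\frac{\Gamma[t_j(x:A)]\Rightarrow M:C}{\Gamma[x:\Diamond_jA]\Rightarrow M:C}\,(\Diamond L)\qquad\frac{\Gamma\Rightarrow M:A}{t_j\Gamma\Rightarrow M:\Diamond_jA}\,(\Diamond R)$$

$$\frac{\Gamma[x:A]\Rightarrow M:C}{\Gamma[t_j(x:\Box_jA)]\Rightarrow M:C}\,(\Box L)\qquad\frac{t_j\Gamma\Rightarrow M:A}{\Gamma\Rightarrow M:\Box_jA}\,(\Box R)$$

A *structural rule* $\xi\to\xi'$ is a pair of structures over the same variables $X_1,\dots,X_n$, each occurring once on each side. It replaces an instance of $\xi$ in the antecedent of its premise by the corresponding instance of $\xi'$, leaving the term unchanged. A *type logic* $R$ consists of the logical rules and finitely many structural rules.

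We use cut elimination [13,14] in this form: if $\Gamma\Rightarrow M:C$ is derivable, then $\Gamma\Rightarrow M'\colon C$ has a cut-free derivation, where $M'$ is the $\beta$-normal form of $M$.

For one binary and one unary mode, the *standard postulates* [13] are the following. The last three are the *distribution postulates*.

$$\begin{array}{llll}
\mathrm{A}: & (X\circ Y)\circ Z\leftrightarrow X\circ(Y\circ Z)\qquad & \mathrm{K}: & tX\circ tY\to t(X\circ Y)\\
\mathrm{P}: & X\circ Y\to Y\circ X & \mathrm{K1}: & tX\circ Y\to t(X\circ Y)\\
\mathrm{T}: & tX\to X & \mathrm{K2}: & X\circ tY\to t(X\circ Y)\\
4: & tX\to ttX & &
\end{array}$$

**Definition 2.2** Fix a finite vocabulary $V$ and a type logic $R$. A *grammar* $G$ assigns a finite set $I_G(v)$ of types to each word $v\in V$. It is *$k$-valued* if these sets have at most $k$ elements, and *rigid* if it is 1-valued. Let $h(G)$ be the largest number of slashes in one of its types.

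For $J\subseteq U$ and $c:\mathbb N\to\mathbb N$, let $\mathcal G(k,J,c)$ consist of the $k$-valued grammars in which each lexical type with $n$ slashes has at most $c(n)$ modal operators of modes *outside* $J$.

Thus $\mathcal G(k,U,c)$ is the class $\mathcal G_k$ of all $k$-valued grammars. At the other extreme, any finitary restriction that is indifferent to the names of primitive types confines the $k$-valued grammars to some $\mathcal G(k,\emptyset,c)$.

**Definition 2.3** A *$J$-stack* is a possibly empty string of brackets $t_j$ with $j\in J$. The set $J$ is *stationary* for $R$ if every structural rule has one of two forms:

(i) *internal*: $\kappa X\to\kappa'X$, for $J$-stacks $\kappa,\kappa'$;

(ii) *external*: $\zeta(\kappa_1X_1,\dots,\kappa_nX_n)\to\zeta'(\kappa_1X_1,\dots,\kappa_nX_n)$, where the $\kappa_l$ are $J$-stacks, and neither $\zeta$ nor $\zeta'$ is a lone variable or contains a bracket of a mode in $J$.

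The $\kappa_l$ occurring in (ii) are the *keys*. The set $J$ is *tame* if it is stationary and, of any two keys, one is an initial segment of the other. The empty set is tame by convention.

The whole of $U$ is tame when the rules consist of:

- any rules without brackets;
- any internal rules, which may form an arbitrary semi-Thue system;
- any rules that rearrange constituents, some of which must carry one fixed bracket $t_a$.

This covers the non-associative, associative and commutative Lambek calculi with any number of modalities. It also covers the logic of wh-extraction in [6, §2], with its rule $(X\circ Y)\circ t_aZ\leftrightarrow X\circ(Y\circ t_aZ)$, and the rules for controlled permutation over an associative base in [15, §3.6].

## 3 Grammars and their meaning terms

### 3.1 The syntax-semantics connection

**Definition 3.1** The *term-labeled language* $\Lambda L(G)$ consists of the pairs
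$$N[v_1/x_1,\dots,v_n/x_n]:v_1\cdots v_n$$
such that $\Gamma\Rightarrow N:s$ has a cut-free derivation, for some structure $\Gamma$ whose leaves are, in order, $x_1:A_1,\dots,x_n:A_n$ with $A_l\in I_G(v_l)$.

The terms are $\beta$-normal and are not identified under $\eta$-conversion. They show no types, directions, modes, modal inferences or structural rules.

A *position* of $G$ is an occurrence of a slash or primitive type in a lexical entry. There is one extra position for the goal $s$. The *core* $A_p$ of a position $p$ is the subtype rooted there. Its *prefix* $u_p$ is the maximal string of modal operators directly above it. A slash position has two daughter positions, its *result* and its *argument*.

The *skeleton* of $G$ lists the entries of each word, with modal operators and names of primitive types erased, and records the relation $A_p=A_q$ on positions. For fixed $k$ and $h$, the $k$-valued grammars with $h(G)\le h$ have finitely many skeletons.

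**Definition 3.2** We build trees with unary markers $p^-$ and $q^+$, using variables sorted by positions. Two judgments, $E\downarrow p$ and $F\uparrow q$, are defined together.

- (A1) $p^-v\downarrow p$, if $v$ is a word having an entry with top position $p$, or a variable of sort $p$.
- (A2) If $p$ is a slash $/_i$ with result $p'$ and argument $q$, and $E\downarrow p$, $F\uparrow q$, then $p'^-(E\circ_iF)\downarrow p'$. For $\backslash_i$, use $F\circ_iE$.
- (A3) If $E\downarrow p$ and $A_p=A_q$, then $q^+E\uparrow q$.
- (A4) If $q$ is a slash $/_i$ with result $q'$ and argument $p$, $x$ has sort $p$, and $F\uparrow q'$, then $q^+\lambda^{/_i}x.F\uparrow q$. Likewise for $\backslash_i$.

An *analysis* is a tree $F\uparrow\text{goal}$ without free variables, in which every $\lambda$ binds exactly one occurrence. Its term $|F|$ is obtained by erasing markers and superscripts, and reading (A2) as the application of $E$ to $F$.

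Analyses depend only on the skeleton, and their terms are $\beta$-normal. To restore the modalities, we use unary letters $t_j,b_j,d_j$ and put
$$\Diamond_j^+=t_j,\qquad\Box_j^+=b_j,\qquad\Diamond_j^-=d_j,\qquad\Box_j^-=t_j.$$
For a prefix $u=\mu_1\cdots\mu_r$, let $u^+=\mu_1^+\cdots\mu_r^+$ and $u^-=\mu_r^-\cdots\mu_1^-$. The *instance* $F^G$ results from $F$ by replacing each marker $p^\pm$ by $u_p^\pm$.

Such expressions are rewritten, in any context, by the structural rules and the *contractions*
$$t_jd_jE\to E,\qquad b_jt_jE\to E,\qquad\lambda^{/_i}x.(E\circ_ix)\to E,\qquad\lambda^{\backslash_i}x.(x\circ_iE)\to E.$$
A rewriting is *successful with yield $w$* if it ends in a structure, that is, an expression without $\lambda$, $b$ or $d$, whose leaves spell $w$.

Two prefixes $u,u'$ are *equivalent* if $x:uA\Rightarrow x:u'A$ and its converse are derivable for all $A$. Part (i) of the next lemma is a form of the contraction criterion of Moot and Puite [16]. We include a proof in order to keep track of terms.

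**Lemma 3.3** *(i) $M:w\in\Lambda L(G)$ if and only if there is an analysis $F$ with $|F|=M$ such that $F^G$ has a successful rewriting with yield $w$.*

*(ii) Grammars with the same skeleton and with equivalent prefixes at each position have the same term-labeled language.*

**Proof.** Take a cut-free derivation. An axiom on $uA$ can be derived from the axiom on $A$ without changing the term, so we may assume that all axioms are on cores. Assign expressions to sequents as follows.

- An axiom receives its variable.
- $(/L)$ substitutes $y\circ_iE$ for $x$, where $E$ is the expression of the left premise. $(\backslash L)$ substitutes $E\circ_iy$.
- $(\Diamond L)$ substitutes $d_jx$ for $x$, and $(\Box L)$ substitutes $t_jx$.
- The right rules prefix $\lambda^{/_i}x$, $\lambda^{\backslash_i}x$, $t_j$ and $b_j$ respectively.
- Structural rules change nothing.

By induction, each expression rewrites to the antecedent of its sequent with types erased. Each prefix in the end sequent either lies inside an axiom or is decomposed completely. Hence the final expression, with words put for free variables, is $F^G$ for an analysis $F$ with the same term. The axioms correspond to the uses of (A3).

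For the converse, cut an expression at its nodes $\lambda,b,d$ into *components*. Each component is a structure, possibly a single leaf. A *certificate* assigns types to the root and leaves of each component, and gives a derivation of the resulting sequent, subject to these conditions.

- Words receive lexical types, and the root of the whole expression receives $s$.
- The types below and above $b_j$ are of the form $A$ and $\Box_jA$.
- The types below and above $d_j$ are of the form $\Diamond_jA$ and $A$.
- The types below and above $\lambda^{/_i}x$ are of the form $A$ and $A/_iB$, where $x$ has type $B$. Likewise for $\backslash_i$.

The term of a certificate is obtained by plugging the terms of its derivations together, abstracting at each $\lambda$.

The instance $F^G$ has a certificate with term $|F|$. It is composed by Cut from axioms and the sequents $A/_iB\circ_iB\Rightarrow A$, $\;B\circ_iB\backslash_iA\Rightarrow A$, $\;t_jA\Rightarrow\Diamond_jA$ and $t_j\Box_jA\Rightarrow A$.

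Every rewriting step preserves the existence of a certificate with this term. A structural step acts within one component. For a contraction of $\lambda$ or $b_j$, apply the matching right rule to the component below, and cut with the component above. For a contraction of $d_j$, apply $(\Diamond L)$ to the component above, and cut with the one below. At the end there is a single component, and cut elimination gives (i).

For (ii), let $G'$ be the second grammar, with prefixes $u'_p$. Then $F^{G'}$ has a certificate with term $|F|$ that uses the lexical types of $G$: at each marker, insert by Cut a derivation between $u_pA_p$ and $u'_pA_p$. The preceding argument gives $\Lambda L(G')\subseteq\Lambda L(G)$, and symmetry gives equality. □

### 3.2 What a term reveals

The *support* of a subterm or subexpression is the set of its word occurrences and free variables. A rewriting step preserves the support of the subexpression that it rewrites.

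**Lemma 3.4** *No subexpression occurring in a successful rewriting has empty support.*

**Proof.** Such a subexpression contains a $\lambda$, and a topmost one also has empty support. A step either keeps this node with its support, or contracts it and leaves a subexpression with the same support. So an empty support would persist to the final structure, which is impossible. □

Let $M$ be the term of an analysis. Call its applications and abstractions *inner nodes*. The *predecessor* of an application is its function daughter, that of a variable is its binder, and that of an abstraction is its mother.

Following predecessors, we descend a spine of applications to its head. If the head is a variable, we pass to a node strictly above the whole spine, and so to a spine that starts higher up. We therefore end at a word occurrence, the *owner* of the starting node. Ownership depends on $M$ alone.

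**Lemma 3.5** *Let $F$ be an analysis for $G$, and let $h(G)\le h$.*

*(i) A word occurrence analyzed with type $A$ owns at most as many inner nodes of $|F|$ as $A$ has slashes. Equality holds if (A3) is used only at primitive positions.*

*(ii) If $N'$ is a subterm of a subterm $N$ of $|F|$, and they have the same support, then at most $2h$ inner nodes of $N$ lie outside $N'$. Hence at most $2h+1$ subterms have any given nonempty support.*

**Proof.** (i) Every inner node is created by (A2) or (A4) at a slash position. The application of the word itself, if there is one, is created at the top position of $A$. The inner nodes that succeed a node created at $p$, directly or through its variable, are created at the daughters of $p$, at most one at each. So the owned inner nodes are created at distinct slashes of $A$. If (A3) is confined to primitive positions, this process cannot stop at a slash, and every slash is used.

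(ii) The part of $N$ outside $N'$ contains no word. By linearity, each variable occurring in it is also bound in it. A chain of predecessors must therefore leave this part, and can do so only at the root of $N'$ or at the mother of $N$. Thus its nodes have at most two owners, and (i) applies. Finally, subterms with the same nonempty support share a leaf, so they are nested. □

**Lemma 3.6** *If $\Lambda L(G')\subseteq\Lambda L(G)$, then deleting from $G'$ all types with more than $h(G)$ slashes does not change $\Lambda L(G')$.*

**Proof.** Suppose a type $A$ of $G'$ is used in a derivation. Expand all its axioms to axioms on primitive types. This gives $M:w\in\Lambda L(G')$ in which some word occurrence owns as many inner nodes as $A$ has slashes. Since $M$ also has an analysis for $G$, that number is at most $h(G)$. □

## 4 Learnability of lexicons with unbounded modalities

**Definition 4.1** [8] A class $\mathcal G$ is *learnable* if there is a function from finite sequences of term-labeled strings to $\mathcal G$ with the following property. On the initial segments of any enumeration of any $\Lambda L(G)$, $G\in\mathcal G$, its values are eventually one fixed grammar generating $\Lambda L(G)$.

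### 4.1 Negative results

We use the standard obstruction of an accumulation point.

**Lemma 4.2** ([1,12]) *Suppose that grammars in $\mathcal G$ generate $L$ and $L_1,L_2,\ldots\subsetneq L$, and that every finite subset of $L$ is contained in some $L_n$. Then $\mathcal G$ is not learnable.*

The first theorem concerns rules that move brackets.

**Theorem 4.3** *Let $\Sigma$ be a set of standard postulates containing a distribution postulate. Suppose that $4\notin\Sigma$, or that $\mathrm A\in\Sigma$ and $\mathrm T\notin\Sigma$. Then the rigid grammars over four words are not learnable in the logic with rules $\Sigma$.*

**Proof.** By mirror symmetry, assume that $\mathrm{K2}\in\Sigma$ or that K is the only distribution postulate in $\Sigma$. We define grammars $G_n$, $n\ge1$, which become one grammar $G_\infty$ when their modal operators are erased. Erasing unary letters from a rewriting shows that $\Lambda L(G_n)\subseteq\Lambda L(G_\infty)$.

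(i) Suppose $4\notin\Sigma$. Let $G_n$ assign $\Box^ns$ to $\mathbf e$. Let it assign $s/\Box s$ to $\mathbf a$ if $\mathrm{K2}\in\Sigma$, and $\Box^n(s/\Box s)$ otherwise. For both $G_n$ and $G_\infty$, the analyses have the terms $\mathbf a^m(\mathbf e)$, $m\ge0$. Their instances for $G_n$ are
$$E_0=t^n\mathbf e,\qquad E_{m+1}=\kappa\mathbf a\circ bE_m,$$
where $\kappa$ is empty in the first case and $t^n$ in the second.

For $m\le n$, contraction and K2, respectively K, rewrite $E_m$ to $t^{n-m}\Gamma$. Here $\Gamma$ is the instance for $G_\infty$, except for possible brackets around leaves. Any uses of A and P can then be copied. So $G_n$ generates all members of $\Lambda L(G_\infty)$ with $m\le n$.

For $m>n$, consider the number of letters $t$ minus the number of letters $b$. Count in the whole expression in the first case, and on the path from the root to $\mathbf e$ in the second. This number starts at $n-m<0$ and no step increases it. So no rewriting succeeds, and Lemma 4.2 applies.

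(ii) Suppose $4,\mathrm A\in\Sigma$ and $\mathrm T\notin\Sigma$. With new primitive types $s_1,s_2,s_3$, let $G_n$ be
$$\mathbf g:s/((\Box^ns_1)/s_3),\qquad\mathbf a:\Box((\Box s_1)/s_1),\qquad\mathbf e:(\Box s_1)/s_2,\qquad\mathbf f:s_2/s_3.$$
For both $G_n$ and $G_\infty$, the analyses have the terms $\mathbf g(\lambda x.\mathbf a^m(\mathbf e(\mathbf fx)))$. Their instances for $G_n$ are $\mathbf g\circ\lambda^{/}x.b^nE_m$, where
$$E_0=t(\mathbf e\circ(\mathbf f\circ x)),\qquad E_{m+1}=t(t\mathbf a\circ E_m).$$

By K2, or by 4 and K, the expression $E_m$ rewrites to $t^{m+1}\Gamma$, where $\Gamma$ has brackets at most around leaves $\mathbf a$. If $m<n$, use 4 to obtain $t^n\Gamma$, cancel $b^n$, and use A to contract the $\lambda$. This gives the yield $\mathbf{ga}^m\mathbf{ef}$, and all its permutations if $\mathrm P\in\Sigma$. These are all the yields that $G_\infty$ has for this term.

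If $m\ge n$, the number of letters $t$ minus the number of letters $b$ on the path from $\lambda x$ to $x$ starts positive. No step decreases it, so the $\lambda$ is never contracted. Again Lemma 4.2 applies. □

The condition on keys is needed as well.

**Theorem 4.4** *Let $R$ have two binary modes, two unary modes, and the rules*
$$X\circ_i(Y\circ_1t_iZ)\to(X\circ_iY)\circ_1t_iZ\qquad(i=1,2).$$
*Then $U$ is stationary, but the rigid grammars over four words are not learnable.*

**Proof.** For $n\geq1$, let $G_n$ be
$$\mathbf g:s/_1\bigl(s_1/_1(\Diamond_1\Box_1\Diamond_2\Box_2)^ns_2\bigr),\qquad\mathbf a_i:s_1/_is_1\quad(i=1,2),\qquad\mathbf e:s_1/_1s_2.$$
Let $G_\infty$ be $G_1$ with the type of $\mathbf a_2$ changed to $s_1/_1s_1$. The rules preserve order, so the only candidates for membership in these languages are
$$\mathbf g(\lambda x.\mathbf a_{i_1}(\cdots\mathbf a_{i_m}(\mathbf ex)\cdots)):\mathbf g\,\mathbf a_{i_1}\cdots\mathbf a_{i_m}\mathbf e.$$
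The grammar $G_\infty$ generates them all.

In the instance for $G_n$, the only unary letters form the string $(t_2d_2t_1d_1)^n$ above $x$. The variable must be lifted past nodes of modes $i_m,\dots,i_1$ in turn. Passing a node of mode $i$ requires the string to begin with $t_i$.

Each block $t_2d_2t_1d_1$ can serve for one step of either mode and then be cancelled. So $G_n$ generates all candidates with $m\le n$. On the other hand, a letter ceases to be first only by being cancelled. If the modes alternate, the $m$ steps therefore need $m$ different occurrences of brackets, which is impossible for $m>2n$. Apply Lemma 4.2. □

### 4.2 Positive results

In these examples a long prefix serves as a counter, which is consulted across an unbounded stretch of the sentence. The next lemma shows that tame modes cannot be used in this way. It is related in spirit to the interpolation arguments for context-freeness in [9,11]. Here, however, the bound must be independent of the prefixes, and the rules may be far more general.

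**Lemma 4.5** *Let $J$ be tame for $R$. For all $k,c,h$, the grammars $G\in\mathcal G(k,J,c)$ with $h(G)\le h$ generate only finitely many term-labeled languages.*

**Proof.** If $J$ is empty, there are finitely many such grammars up to renaming primitive types. So assume that every rule is internal or external. Put $\bar c=\max_{n\le h}c(n)$.

(i) *Edges.* Call the letters $t_j,b_j,d_j$ with $j\in J$ *soft*. Call all other nodes, including leaves, *hard*. Regard an expression as a tree of hard nodes, with an edge above every node, in which each edge carries a string of soft letters.

The *outline* of $G$ is its skeleton together with, for each position, the sequence of operators in its prefix whose modes lie outside $J$. There are finitely many outlines, so fix one. The hard tree of $F^G$ then depends only on $F$.

The operators of modes outside $J$ cut each prefix into at most $\bar c+1$ possibly empty blocks. The string on an edge of $F^G$ comes from one block, or from two at a use of (A3). The *origin* of the edge says which blocks these are, and with which signs they are read. Add one origin for the empty string. The set of origins is finite and depends only on the outline. Write $\alpha^G$ for the string with origin $\alpha$.

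(ii) *Steps.* Soft contractions and internal rules rewrite the string on a single edge. Let $\leadsto$ be the reflexive transitive closure of this string rewriting. The remaining steps, which we call *hard*, are of two kinds.

- A hard contraction *discards* the edge between the two contracted nodes and, in the case of $\lambda x$, the edge above $x$. It *joins* the edge above the redex and the edge above $E$ into a new edge, concatenating their strings.
- An external rule discards the edges inside $\zeta$ and creates the edges inside $\zeta'$, with empty strings. The edge above $\zeta$ and the edges at the $X_l$ survive with their strings unchanged. The rule *demands* the key $\kappa_l$ of the edge at $X_l$.

A hard step that fits the hard tree is applicable exactly when the discarded edges are empty and each demanded key is an initial segment of the string on its edge.

(iii) *Plans and scripts.* A *plan* for $F$ and $w$ is a sequence of hard steps on the hard tree, ignoring the strings, which ends in a structure with yield $w$. For an edge $e$ occurring in the plan, let $\kappa_e$ be the longest key ever demanded of it, or the empty string if there is none. Define its *script* by
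$$\sigma_e=\begin{cases}(\kappa_e,\alpha)&\text{if $e$ is initial or created by an external rule, with origin $\alpha$},\\(\kappa_e,\sigma_{e'},\sigma_{e''})&\text{if $e$ joins an upper edge $e'$ and a lower edge $e''$}.\end{cases}$$
For a script $\sigma$ with first entry $\kappa$, let $W_G(\sigma)$ be the set of strings $z_2$ for which there are
$$z_0\leadsto z_1\leadsto z_2,\qquad\text{with $z_1$ beginning with }\kappa.\tag{1}$$
Here $z_0=\alpha^G$ if $\sigma=(\kappa,\alpha)$, and $z_0\in W_G(\sigma')W_G(\sigma'')$ if $\sigma=(\kappa,\sigma',\sigma'')$.

Call $\sigma$ *erasable* for $G$ if $W_G(\sigma)$ contains the empty string, and *acceptable* if it contains a $J$-stack. A plan is *feasible* if its discarded edges have erasable scripts and the edges of its final tree have acceptable scripts.

(iv) *$F^G$ has a successful rewriting with yield $w$ if and only if some plan for $F$ and $w$ is feasible.*

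Given a successful rewriting, take its hard steps as the plan. For each edge $e$, let $z_0$ and $z_2$ be its first and last strings. Let $z_1$ be its string at a moment when $\kappa_e$ is demanded, or $z_0$ if nothing is demanded. By induction on scripts, $z_2\in W_G(\sigma_e)$. So the plan is feasible.

Conversely, take a feasible plan. For every discarded edge choose witnesses (1) with $z_2$ empty, and for every final edge choose witnesses with $z_2$ a $J$-stack. Working backwards through the joins, choose witnesses for all other edges, so that the $z_0$ of a joined edge is the concatenation of the $z_2$ of its parts. Each edge is discarded, joined or final in exactly one way, so these choices do not conflict.

Now carry out the plan. Rewrite each edge to its $z_1$ as soon as it exists. Leave it so until just before it is discarded or joined, or until the plan ends, and then rewrite it to its $z_2$. By tameness, every key demanded of $e$ is an initial segment of $\kappa_e$, hence of $z_1$. No key is demanded of an edge by the step that discards or joins it. So every step is applicable, and the rewriting succeeds.

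(v) *Scripts in feasible plans are bounded.* Consider the successful rewriting just constructed. The support of the subexpression below an edge is constant while the edge exists. At a join, both edges have the same support as the contracted node $\lambda$, $b$ or $d$. Such nodes are never created, and their supports never change.

The joins recorded in one script therefore consume distinct hard nodes of $F^G$, all with the same support. By Lemma 3.4 this support is nonempty. By Lemma 3.5, at most $2h+1$ subterms of $|F|$ have it. Each of these subterms accounts for its own root and for at most $2\bar c$ hard letters in the markers directly above it. Thus a script in a feasible plan has at most
$$m=(2h+1)(2\bar c+1)$$
joins, whatever the lengths of the sentence and of the prefixes.

(vi) *Profiles.* There are finitely many keys and origins, and hence finitely many scripts with at most $m$ joins. The *profile* of $G$ consists of its outline and the sets of erasable and of acceptable scripts among these. By Lemma 3.3, (iv) and (v), the profile determines $\Lambda L(G)$. There are finitely many profiles. □

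**Theorem 4.6** *Let $R$ be any type logic and let $J$ be tame for $R$. For every vocabulary and all $k$ and $c$, the class $\mathcal G(k,J,c)$ is learnable from term-labeled strings. It is learned by an algorithm in each of these cases:*

*(a) $c$ is computable, and membership in $\Lambda L(G)$ is decidable uniformly in $G$;*

*(b) $J=U$.*

**Proof.** We construct tell-tale sets in the sense of Angluin [1]. Enumerate the class as $G_0,G_1,\dots$, effectively in cases (a) and (b), and put $L_i=\Lambda L(G_i)$. Fix also an effective enumeration of all term-labeled strings.

For each $h$, let $\mathcal F_h$ be a finite family of languages containing every $L_i$ with $h(G_i)\le h$. One exists by Lemma 4.5. Define the finite set
$$T_i=\{\text{the first element of }L_i\setminus L\;:\;L\in\mathcal F_{h(G_i)},\ L_i\not\subseteq L\}.$$
The class is closed under deleting lexical types. So, by Lemma 3.6, any $L_l\subseteq L_i$ belongs to $\mathcal F_{h(G_i)}$. Consequently
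$$T_i\subseteq L_l\subseteq L_i\quad\text{implies}\quad L_l=L_i.\tag{2}$$

Let $T_i^n$ and $L_i^n$ be any sets which, for each fixed $i$, equal $T_i$ and $L_i$ for all large $n$. Given the set $D_n$ of the first $n$ examples, output $G_i$ for the least $i\le n$ with
$$T_i^n\subseteq D_n\subseteq L_i^n,$$
or $G_0$ if there is none. Let $l$ be the least index of the target language. It passes this test for all large $n$. For each $i<l$, (2) gives $T_i\not\subseteq L_l$ or $L_l\not\subseteq L_i$, so $i$ fails the test for all large $n$. The outputs therefore converge to $G_l$. This proves learnability, and it remains to compute suitable approximations.

(a) Take $\mathcal F_h$ to be exactly $\{L_i:h(G_i)\le h\}$, and put $L_i^n=L_i$. For each $l\le n$ with $h(G_l)\le h(G_i)$, search the first $n$ term-labeled strings for the first member of $L_i\setminus L_l$. Let $T_i^n$ consist of the strings found. These sets increase to the finite set $T_i$.

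(b) Here outlines are skeletons, and we may take $\bar c=0$. A *formal profile* is a $k$-valued skeleton with two arbitrary sets of scripts having at most $2h+1$ joins, where $h$ is the largest number of slashes in an entry. Its language consists of the pairs $|F|:w$ that have a feasible plan when these two sets are taken as the erasable and the acceptable scripts.

This language is decidable, uniformly in the formal profile. Indeed, a term has finitely many analyses. Hard steps never enlarge the hard tree, since $\zeta$ and $\zeta'$ are binary trees with the same leaves. Label each edge with its provisional script, using the longest keys demanded so far. The number of joins is bounded by the number of abstractions in the term, so only finitely many labeled trees can be reached. The existence of a feasible plan is thus a reachability question in a finite graph.

Let $\mathcal F_h$ consist of the languages of all formal profiles whose entries have at most $h$ slashes. These profiles form a finite list, computable from $h$. The sets $W_G(\sigma)$ are recursively enumerable, uniformly in $G$ and $\sigma$. Enumerating them for $n$ steps gives a formal profile, which for all large $n$ is the true profile of $G_i$. Let $L_i^n$ be its language. Compute $T_i^n$ by the definition of $T_i$, with $L_i^n$ in place of $L_i$ and the search limited to the first $n$ strings. Both approximations are eventually exact. □

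**Corollary 4.7** *If the set of all unary modes is tame for $R$, then for every $k$ an algorithm learns the class of all $k$-valued grammars from term-labeled strings. No decidability or finitarity assumption is required.*

For the logics of Definition 2.1, Fulop's theorem follows from the case $J=\emptyset$, because a subclass of a learnable class has no accumulation point. The intermediate cases are also informative. In the logic of Theorem 4.4, for example, capping either one of the two unary modes restores learnability.

Removing the cap enlarges the class of languages, and not merely the class of grammars. The next result applies in particular to the constant caps proposed in [6].

**Proposition 4.8** *Let $R$ have one binary mode, two unary modes, and the rules A and P, so that $U$ is tame. Let $V=\{\mathbf a,\mathbf e\}$. For every $k$ and every $c$ with $c(n)=o(n^2)$, some rigid grammar generates a term-labeled language that no member of $\mathcal G(k,\emptyset,c)$ generates.*

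**Proof.** For $S\subseteq[n]=\{1,\dots,n\}$, let $u_S=\Diamond_2v_1\cdots\Diamond_2v_n$, where $v_l$ is $\Diamond_1\Box_1$ if $l\in S$ and is empty otherwise. In the string $u_Q^+u_S^-$, the letters $t_2$ and $d_2$ can cancel only in nested order. At level $l$ one must cancel $t_1b_1$ (present if $l\in Q$) followed by $t_1d_1$ (present if $l\in S$). Hence the whole string cancels exactly when $Q\subseteq S$.

Choose any $S_1,\dots,S_n\subseteq[n]$, and put $Q_j=\{j\}$ for $j\le n$. For $n<j\le2n$, put $S_j=[n]$ and $Q_j=\emptyset$. With $B_j=u_{S_j}s_1$ and $C_j=u_{Q_j}s_1$, take the grammar
$$\mathbf a:s/\bigl((\cdots(s/B_{2n})\cdots)/B_1\bigr),\qquad\mathbf e:(\cdots(s/C_{2n})\cdots)/C_1.$$
For a permutation $\pi$ of $[2n]$, consider
$$\mathbf a(\lambda x_1\ldots x_{2n}.\mathbf e\,x_{\pi(1)}\cdots x_{\pi(2n)}):\mathbf{ae}.$$
The unary letters of its instance form the strings $u_{Q_j}^+u_{S_{\pi(j)}}^-$ above the variables. Every $\lambda$ has $\mathbf e$ in its support, so these strings are never joined, and each must cancel by itself. If they all do, A and P complete the rewriting. The displayed pair is therefore generated exactly when $Q_j\subseteq S_{\pi(j)}$ for all $j$.

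For $i,j\le n$, choose $\pi$ with $\pi(j)=i$ and $\pi(j')>n$ for all other $j'\le n$. The condition becomes $j\in S_i$. So these grammars generate $2^{n^2}$ different languages.

By Lemma 3.6, any of these languages that is generated in $\mathcal G(k,\emptyset,c)$ is generated there with at most $2n+1$ slashes per type. Such a grammar has $O(n)$ occurrences of slashes and primitive types, and $o(n^2)$ modal operators. Up to renaming there are $2^{o(n^2)}$ such grammars, which is too few for large $n$. □

### 4.3 The standard postulates

Tameness is not necessary for learnability. Postulate 4 can prevent moving brackets from acting as a counter.

**Lemma 4.9** *Let $\Sigma$ be a set of standard postulates with $4\in\Sigma$, and suppose that $\mathrm T\in\Sigma$ or $\mathrm A\notin\Sigma$. For all $k,h$, the $k$-valued grammars with $h(G)\le h$ generate finitely many term-labeled languages.*

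**Proof.** (i) Suppose $\mathrm T\in\Sigma$, and let $B$ be a type of the form $\Diamond A$ or $\Box A$. Postulate T gives $B\Rightarrow\Diamond B$ and $\Box B\Rightarrow B$. Postulate 4 gives $ttA\Rightarrow\Diamond A$ and $tt\Box A\Rightarrow A$, and so $tB\Rightarrow B$ in both cases. Hence $\Diamond B\Rightarrow B$ and $B\Rightarrow\Box B$. All these derivations leave the term unchanged. Every nonempty prefix is thus equivalent to its innermost operator, and Lemma 3.3(ii) applies.

(ii) Otherwise $\Sigma\subseteq\{\mathrm P,4,\mathrm K,\mathrm{K1},\mathrm{K2}\}$. Fix a skeleton, and consider a successful rewriting of an instance $F^G$.

Each binary node keeps the supports of its two daughters, up to order, as long as it exists. It therefore survives exactly when its support contains no variable. Call the words and the surviving binary nodes *joints*. No step changes the tree of joints, except for the order of daughters. So the joints cut $F$ into *pieces*, one directly above each joint, and each piece is a context $C[\ ]$ with one hole. The top and the hole of a piece have the same support. By Lemma 3.5, a piece has at most $2h$ inner nodes, so the skeleton admits finitely many pieces, up to renaming bound variables.

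Let $\mathbf z$ be a dummy word. For each possible piece $C$ and each $\delta,\delta'\in\{0,1\}$, record whether
$$C^G[t^m\mathbf z]\to^*t^{m'}\mathbf z\quad\text{for some $m,m'$ with $m'\ge\delta'$, and with $m=0$ if $\delta=0$.}\tag{3}$$
There are finitely many records. It suffices to show that if $G'$ has the same skeleton and record as $G$, then $F^{G'}$ has a successful rewriting with the same yield.

Each step of the given rewriting lies inside a piece, or is P at a joint, or is a distribution step at a joint. A step of the last kind takes a bracket from the top of one or both pieces below, and puts one at the bottom of the piece above. Give mark 1 to the joints at which this happens and to the pieces from which a bracket is taken. Give mark 0 to all others.

A piece with mark $\delta'$ above a joint with mark $\delta$ satisfies (3) for $G$. To see this, put all the brackets it will receive into its hole at the start, leave the brackets it surrenders on top, and repeat the steps inside it. Hence it satisfies (3) for $G'$ too.

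We now prove three claims about $F^{G'}$, by induction from the leaves.

- The subexpression at each joint, and at the top of each piece, rewrites to a structure with the yield that it finally has in the given rewriting.
- At a joint with mark 1, this structure can be taken of the form $t^m\Gamma$, for any prescribed $m\ge0$.
- At a piece with mark 1, it can be taken of the form $t\Gamma$.

For a word there is nothing to prove. For a piece, use (3) for $G'$, obtaining the required $m$ from the joint below. For a binary joint, rewrite both daughters and put them in their final order. This also settles $m=0$.

If the joint has mark 1 and $m\ge1$, choose a distribution step made there, and first put the daughters in the order they had at that step. The pieces from which it took brackets have mark 1, so postulate 4 supplies $m$ brackets on each. Apply the step $m$ times, and then restore the final order. These reorderings need P only if the given rewriting used it.

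At the root, the first claim gives the required rewriting. □

**Theorem 4.10** *Let $\Sigma$ be a set of standard postulates, let $|V|\ge4$, and let $k\ge1$. In the logic with rules $\Sigma$, the class $\mathcal G_k$ is learnable from term-labeled strings if and only if one of the following holds:*

*(i) $\Sigma$ contains none of K, K1, K2;*

*(ii) $\Sigma$ contains 4 and T;*

*(iii) $\Sigma$ contains 4 and does not contain A.*

**Proof.** In case (i), A and P are external and T and 4 are internal, so Corollary 4.7 applies. The proof of learnability in Theorem 4.6 uses tameness only through the conclusion of Lemma 4.5. In cases (ii) and (iii), Lemma 4.9 supplies that conclusion. All other sets fall under Theorem 4.3, whose accumulation points belong to every $\mathcal G_k$. □

There are 16 sets of kind (i), and 42 further sets of kind (ii) or (iii).

## 5 Concluding remarks

Whether a bound on modal operators is needed depends on what the structural rules do with brackets. Modalities that mark islands, or that license movement through a single key, may be stacked without limit. Distribution postulates, or two independent keys, can turn them into counters, and then even rigid grammars may be unlearnable.

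The results have some limits. We have treated product-free types, as in [6], and structural rules that neither copy nor delete material. Lemma 3.6 uses the presence of $\eta$-expanded terms in the language. The learners work by enumeration, and no claim is made about their efficiency. In cases (ii) and (iii) of Theorem 4.10, we have shown only that a learning function exists. An exact criterion for arbitrary sets of structural rules remains open.

## References

[1] Angluin, D., *Inductive inference of formal languages from positive data*, Information and Control **45** (1980), pp. 117–135.

[2] Béchet, D. and A. Foret, *k-valued non-associative Lambek categorial grammars are not learnable from strings*, in: *Proceedings of the 41st Annual Meeting of the ACL*, 2003, pp. 351–358.

[3] Béchet, D. and A. Foret, *k-valued non-associative Lambek grammars are learnable from generalized functor-argument structures*, Theoretical Computer Science **355** (2006), pp. 139–152.

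[4] Bonato, R. and C. Retoré, *Learning Lambek grammars from proof frames* (2013), arXiv:1310.0576.

[5] Foret, A. and Y. Le Nir, *On limit points for some variants of rigid Lambek grammars*, in: *Grammatical Inference: Algorithms and Applications*, LNAI **2484**, 2002, pp. 106–119.

[6] Fulop, S. A., *Learnability of type-logical grammars*, Electronic Notes in Theoretical Computer Science **53** (2001).

[7] Fulop, S. A., *Grammar induction by unification of type-logical lexicons*, Journal of Logic, Language and Information **19** (2010), pp. 353–381. Erratum in **20** (2011), pp. 135–136.

[8] Gold, E. M., *Language identification in the limit*, Information and Control **10** (1967), pp. 447–474.

[9] Jäger, G., *On the generative capacity of multi-modal categorial grammars*, Research on Language and Computation **1** (2003), pp. 105–125.

[10] Kanazawa, M., *Identification in the limit of categorial grammars*, Journal of Logic, Language and Information **5** (1996), pp. 115–155.

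[11] Kanazawa, M., *On the recognizing power of the Lambek calculus with brackets* (2017), arXiv:1709.07695.

[12] Kapur, S., "Computational Learning of Languages," Ph.D. thesis, Cornell University (1991).

[13] Moortgat, M., *Multimodal linguistic inference*, Journal of Logic, Language and Information **5** (1996), pp. 349–385.

[14] Moortgat, M., *Categorial type logics*, in: J. van Benthem and A. ter Meulen, editors, *Handbook of Logic and Language*, Elsevier, 1997.

[15] Moot, R., *Type-logical grammars and formal languages* (2026), arXiv:2611.12618.

[16] Moot, R. and Q. Puite, *Proof nets for the multimodal Lambek calculus*, Studia Logica **71** (2002), pp. 415–442.
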